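\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SO}{SO}
\newcommand{\Ea}{E_{\mathrm{add}}}
\newcommand{\Em}{E_{\mathrm{mod}}}

\title{Short Proofs of the Laplacian Spectral Shaping Theorems\\
for Non-Uniform Scaling Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-uniform scaling formation control, a matrix-valued Laplacian has a
formation spectrum if it is positive semidefinite, its kernel is the space of
desired shapes, and its follower block is positive definite for every pair of
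leaders. For nominal positions that are pairwise distinct along each scaling
axis, He and Jing proved that an agent can join without destroying this
property, at the optimal cost of two new edges and one modified edge. Their
proof treats seven arrangements of leaders and followers by block-matrix
arguments and then compares ranks. We show that the follower condition follows
from the other two, because two points determine a line. Preservation then
reduces to the fact that a sum of two nonnegative terms vanishes only when both
do, and optimality to a degree count. We also give short proofs of their other
four theorems, on edge addition, triangulations, agent leaving and edge
removal, under the original hypotheses. In particular, the two edge updates
still require positive design matrices to exist.
\end{abstract}

\section{Introduction}

A team of agents passing through a narrow gap needs to contract in one
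direction only. Non-uniform scaling control \cite{HJ25} permits this by placing
all axis-wise scalings and translations of a nominal shape in the kernel of a
matrix-valued Laplacian. When agents or sensing links appear and disappear, the
weights must be repaired so that the controller keeps working.

He and Jing \cite{HJ} call the required properties the \emph{formation
spectrum} and give a repair rule for each of four topology changes. Their
central result is the agent joining theorem \cite[Theorem~1]{HJ}, to which
their treatments of edge addition and edge removal refer back. Its proof first
establishes that the follower block is positive definite. This takes three
cases when the new agent is a follower \cite[Theorem~6]{HJ26} and four more
when it is a leader \cite[Appendix~A]{HJ}. The kernel is identified afterwards
by a rank count. We know of no other proof of this theorem.

Related constructions come from two areas. In rigidity theory, the study of a
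stress matrix through its energy goes back to Connelly \cite{Connelly}, and
semidefinite stresses are added together to attach frameworks \cite{Ratmanski}
or new vertices \cite{Yang}. In affine formation control, Zhao \cite{Zhao}
showed that the follower block of a semidefinite stress of maximal rank is
nonsingular exactly when the leaders determine the formation, and Li et
al.\ \cite{Li} developed local updates of such stresses. The energy viewpoint
and the link between leaders and the follower block are borrowed from these
works. The update rules are those of \cite{HJ}.

The contribution of this paper lies in the proofs. Throughout, the nominal
positions are pairwise distinct along each scaling axis, as in \cite{HJ}.
(i)~We reverse the order of the original argument. The kernel is read off from
the energy, and all follower blocks are then positive definite at once. This
proves the joining theorem, including its optimality statement, without cases
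on the leaders, Schur complements or ranks. The complete proof consists of
Lemmas~\ref{lem:line} and~\ref{lem:energy}, the observation \eqref{eq:kill},
and Section~\ref{sec:join}.
(ii)~We reprove the other four theorems of \cite{HJ} under their original
hypotheses; see Table~\ref{tab}. Our theorems carry the same numbers as in
\cite{HJ}, and no result of \cite{HJ,HJ26,HJ25} is assumed.

\begin{table}[ht]
\centering\small
\caption{Comparison of the proofs}\label{tab}
\begin{tabular}{lll}
\toprule
Theorem & Argument in \cite{HJ,HJ26} & Argument here\\
\midrule
1. Agent joining & seven leader cases, rank count & add a square to the energy\\
2. Edge addition & follows the proof of Theorem 1 & add a sum of squares\\
3. Triangulations & connectivity under edge flips & one double count\\
4. Agent leaving & two Schur complements, rank formula & minimize the energy\\
5. Edge removal & case analysis of cut vertices & exhibit two disjoint paths\\
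\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} sets up the model and the energy criterion, and
Section~\ref{sec:problem} formulates the update problem.
Section~\ref{sec:main} contains the five theorems, Section~\ref{sec:ex} two
examples, and Section~\ref{sec:end} closing comments.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Graph Theory}

Let $V$ be a set of $n\ge2$ agents in $\mathbb R^d$. A vector
$p\in\mathbb R^{dn}$ has blocks $p_a\in\mathbb R^d$, and a matrix
$L\in\mathbb R^{dn\times dn}$ has blocks $L_{ab}\in\mathbb R^{d\times d}$, for
$a,b\in V$. A superscript $l\in\{1,\dots,d\}$ selects a coordinate of a vector
or an entry of a diagonal matrix.

The \emph{graph} $G=(V,E)$ of a symmetric matrix $L$ has an edge $\{a,b\}$
exactly when $a\ne b$ and $L_{ab}\neq0$. We call $L$ a \emph{matrix-valued
Laplacian} if, in addition, $\sum_bL_{ab}=0$ for every $a$. The \emph{energy}
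of $L$ is $J_L(p)=p^\top Lp$.

A graph is \emph{2-vertex-connected} if deleting any one vertex leaves a
connected graph. If it has at least three vertices, all its degrees are at
least two. For edge removal only, we use Menger's theorem \cite{Diestel} in the
following form: in a 2-vertex-connected graph with at least three vertices, any
two vertices are joined by two internally vertex-disjoint paths.

\subsection{Formation and Desired Shape}

A nominal formation $(G,\tilde p,R)$ consists of a graph, reference positions
$\tilde p_a$, and a matrix $R\in\SO(d)$ whose columns are the scaling axes. The
desired shapes form the linear space
\[
\varPi=\bigl\{p:\ p_a=R\diag(s)R^\top\tilde p_a+\tau\ \text{ for all }a\in V,
\text{ with }s,\tau\in\mathbb R^d\bigr\}.
\]
Put $x_a=R^\top\tilde p_a$, $x_{ab}=x_a-x_b$ and $y_a=R^\top p_a$. The defining
equations become $y_a^l=s^lx_a^l+(R^\top\tau)^l$. Thus $p\in\varPi$ means that,
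for each $l$, the points $(x_a^l,y_a^l)$, $a\in V$, lie on a nonvertical line.

\begin{assumption}\label{ass}
$x_{ab}^l\ne0$ for all distinct agents $a,b$ and all $l$.
\end{assumption}

\begin{lemma}\label{lem:line}
Under Assumption~\ref{ass}, any prescribed positions of two distinct agents
extend to exactly one $p\in\varPi$.
\end{lemma}

\begin{proof}
For each $l$, two points with different abscissae lie on exactly one
nonvertical line.
\end{proof}

\subsection{Formation Spectrum and Leader Reconfiguration}

Once two leaders are chosen, the \emph{follower block} $L_{ff}$ is obtained by
deleting their block rows and columns from $L$.

\begin{definition}[Formation spectrum \cite{HJ}]\label{def}
A matrix-valued Laplacian $L$ has a formation spectrum if (i)~$L\succeq0$,
(ii)~$\ker L=\varPi$, and (iii)~$L_{ff}\succ0$ for every pair of leaders.
\end{definition}

The next lemma shows that (iii) never has to be checked.

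\begin{lemma}\label{lem:energy}
Under Assumption~\ref{ass}, a symmetric matrix $L$ is a Laplacian with a
formation spectrum if and only if $J_L$ is nonnegative and vanishes exactly
on $\varPi$.
\end{lemma}

\begin{proof}
If $L\succeq0$, then $J_L(p)=\|L^{1/2}p\|^2$ vanishes exactly on $\ker L$. So
the condition on $J_L$ is equivalent to (i) and (ii). It gives zero block row
sums, because $\varPi$ contains every $p$ with all blocks equal. To obtain
(iii), extend a nonzero follower vector $p_f$ to $p$ by placing $0$ at both
leaders. By Lemma~\ref{lem:line}, the only element of $\varPi$ that vanishes at
both leaders is $0$. Hence $p\notin\varPi$ and
$p_f^\top L_{ff}p_f=J_L(p)>0$.
\end{proof}

The following necessary condition is \cite[Lemma~4]{HJ}. We need it only for
edge removal.

\begin{lemma}\label{lem:conn}
Under Assumption~\ref{ass}, the graph of a Laplacian $L$ with a formation
spectrum is 2-vertex-connected.
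\end{lemma}

\begin{proof}
Suppose that $V\setminus\{z\}$ splits into nonempty sets $A,B$ with no edge
between them. The vector with blocks $p_a=\tilde p_a-\tilde p_z$ lies in
$\varPi$ and equals $p'+p''$, where $p'\neq0$ is supported on $A$ and $p''$ on
$B$. Then $J_L(p')+J_L(p'')=J_L(p)=0$, so $p'\in\varPi$. But $p'$ vanishes at
$z$ and on $B$, which contradicts Lemma~\ref{lem:line}.
\end{proof}

\section{Problem Statement}\label{sec:problem}

A superscript $+$ marks objects after a topology change. Following \cite{HJ},
an update has the form
\begin{equation}\label{eq:update}
L^+=\mathcal E(L+\Delta)+\bar\Delta .
\end{equation}
The operator $\mathcal E$ appends a zero block row and column for a joining
agent, deletes the block row and column of a leaving agent, and is otherwise
the identity. Among the pairs of distinct agents that carry a nonzero block of
$\Delta$ or $\bar\Delta$, those outside $E$ form $\Ea$ and those in $E$ form
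$\Em$.

\begin{problem}[\cite{HJ}]\label{prob}
Let $L$ have a formation spectrum, and let Assumption~\ref{ass} hold before and
after the change. Realize the joining or leaving of a given agent, or the
addition or removal of a given edge, by an update \eqref{eq:update} for which
$L^+$ has a formation spectrum. Updates are compared first by $|\Ea|$ and, in
case of a tie, by $|\Em|$.
\end{problem}

As in the theorems of \cite{HJ}, optimality in both counts is asserted for
agent joining only.

\section{Spectral Property Maintenance under Topology Changes}\label{sec:main}

The building block is the three-agent constraint of \cite{HJ25}. For distinct
agents $a,b,c$ and a diagonal $d\times d$ matrix $D\succ0$, define
\[
W_{ab}=\diag(x_{ab})R^\top,\qquad
M_{abc}\,p=W_{bc}p_a+W_{ca}p_b+W_{ab}p_c,\qquad
L^{abc}(D)=M_{abc}^\top DM_{abc}.
\]
Here $M_{abc}$ acts on the positions of all agents, so the \emph{triangle term}
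$L^{abc}(D)$ is already padded with zeros. Each $W_{ab}$ is invertible under
Assumption~\ref{ass}. The $l$-th coordinate of $M_{abc}p$ is
$x^l_{bc}y^l_a+x^l_{ca}y^l_b+x^l_{ab}y^l_c$, which is zero both for constant
$y^l$ and for $y^l=x^l$. Therefore
\begin{equation}\label{eq:kill}
M_{abc}\,p=0\quad\text{for all }p\in\varPi .
\end{equation}

\subsection{Agent Joining}\label{sec:join}

A new agent $v$ attaches to the ends of an edge $\{i,j\}\in E$ through
$\Delta=0$ and $\bar\Delta=L^{ijv}(D)$, that is,
\begin{equation}\label{eq:join}
L^+=\mathcal E(L)+L^{ijv}(D).
\end{equation}

\begin{theorem}\label{thm:join}
Let $L$ have a formation spectrum, let $\{i,j\}\in E$, and let
Assumption~\ref{ass} hold on $V^+=V\cup\{v\}$.
\begin{enumerate}
\item[(a)] For every diagonal $D\succ0$, the matrix \eqref{eq:join} is a
Laplacian with a formation spectrum.
\item[(b)] This update has $\Ea=\{\{i,v\},\{j,v\}\}$ and $\Em=\{\{i,j\}\}$, and
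$D$ can be chosen so that $E^+=E\cup\Ea$.
\item[(c)] Every update that adds $v$ and yields a formation spectrum has
$|\Ea|\ge2$ and $|\Ea|+|\Em|\ge3$. Hence $|\Ea|=2$ and $|\Em|=1$ are minimal in
the sense of Problem~\ref{prob}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $p^+=(p,p_v)$,
\[
J_{L^+}(p^+)=J_L(p)+\|D^{1/2}M_{ijv}\,p^+\|^2 .
\]
Both terms are nonnegative and vanish on $\varPi^+$. Conversely, suppose that
both vanish. Then $p\in\varPi$, say with parameters $(s,\tau)$. Since $W_{ij}$
is invertible, the equation $M_{ijv}p^+=0$ has only one solution $p_v$, and by
\eqref{eq:kill} it is the position given by the same $(s,\tau)$. Thus
$p^+\in\varPi^+$, and Lemma~\ref{lem:energy} applies.

(b) The blocks of $L^{ijv}(D)$ indexed by $i,j,v$ are products of invertible
matrices, and its other blocks are zero. If $L^+_{ij}$ happens to be zero,
replace $D$ by $2D$.

(c) Let $L'$ result from any such update, and put $\Gamma=L'-\mathcal E(L)$.
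This is a Laplacian that annihilates $\varPi^+$, and all edges of its graph lie
in $\Ea\cup\Em$. In that graph no vertex $a$ has exactly one neighbor $b$.
Indeed, row $a$ would give $\Gamma_{ab}(p_b-p_a)=0$ on $\varPi^+$, where
$p_b-p_a$ is arbitrary by Lemma~\ref{lem:line}, so $\Gamma_{ab}=0$. Also $v$ is
not isolated, since taking $i,j$ as leaders shows that
$\Gamma_{vv}=L'_{vv}\succ0$. So $v$ lies on at least two edges, both new, and a
neighbor of $v$ lies on a third edge.
\end{proof}

\begin{remark}
Part (a) never asks which of $i,j,v$ are leaders. This is why the seven cases
of \cite{HJ,HJ26} disappear. The degree observation reproved in (c) is
\cite[Lemma~6]{HJ}, where it is used for edge addition. The order of priorities
in Problem~\ref{prob} matters: the proof of (a) also works for nonadjacent
$i,j$, and then $|\Ea|=3$ and $|\Em|=0$.
\end{remark}

\subsection{Edge Addition}

To add $e=\{j,k\}\notin E$, take a path $j=1,2,\dots,q=k$ in $G$ and close it
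to a cycle $C$. A \emph{triangulation} of $C$ is a triangulation of an abstract
convex polygon with these vertices. It has $q-2$ triangles, which are connected
to one another through $q-3$ diagonals. Write each triangle as $T=(a,b,c)$ with
$a<b<c$, and direct its sides as $a\to b\to c\to a$. Then every side $a\to a+1$
of $C$ (indices modulo $q$) occurs once, and every diagonal occurs once in each
direction.

We seek diagonal matrices $D_T\succ0$ for which $\Delta=\sum_TL^T(D_T)$ has
zero weight on all diagonals. Put $\pi_T^l=x_{ab}^lx_{bc}^lx_{ca}^l$. The
weight of $L^T(D_T)$ on the side $a\to b$ is the symmetric matrix
\begin{equation}\label{eq:weight}
W_{bc}^\top D_TW_{ca}
=R\,\diag\bigl(D_T^l\pi_T^l/x_{ab}^l\bigr)_{l=1}^d\,R^\top ,
\end{equation}
and cyclically for the other two sides. Since $x_{ba}=-x_{ab}$, all diagonals
cancel if and only if
\begin{equation}\label{eq:cancel}
\text{for each $l$, the number }\kappa^l=D_T^l\pi_T^l
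\text{ is the same for all }T.
\end{equation}
The graph of $\Delta$ is then exactly $C$. For the star triangulation, with
$D_i$ attached to $(1,i,i+1)$, condition \eqref{eq:cancel} is the recurrence of
\cite{HJ}:
\begin{equation}\label{eq:rec}
D_i^l=\gamma_{i-1}^lD_{i-1}^l,\qquad
\gamma_{i-1}^l=\frac{x^l_{i-1,i}\,x^l_{i-1,1}}{x^l_{i,i+1}\,x^l_{i+1,1}},
\qquad i=3,\dots,q-1 .
\end{equation}

\begin{theorem}\label{thm:add}
Let Assumption~\ref{ass} hold, let $L$ have a formation spectrum, and suppose
that all factors $\gamma^l_{i-1}$ of the chosen path are positive. Build
$\Delta$ from \eqref{eq:rec} and any diagonal $D_2\succ0$. Then
$L+\varepsilon\Delta$ has a formation spectrum for every $\varepsilon>0$, and
$\Ea=\{e\}$ is minimal. For all but at most $q-1$ values of $\varepsilon$, the
new edge set is $E\cup\{e\}$.
\end{theorem}

\begin{proof}
All $D_i$ are positive definite, so $J_\Delta\ge0$, and $J_\Delta$ vanishes on
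$\varPi$ by \eqref{eq:kill}. Hence $J_L+\varepsilon J_\Delta$ is nonnegative
with zero set $\varPi$, and Lemma~\ref{lem:energy} applies. The graph of
$\Delta$ is $C$, whose only new edge is $e$, and every solution must add $e$.
Each of the other $q-1$ edges of $C$ is cancelled for at most one
$\varepsilon$.
\end{proof}

Call a directed side $a\to b$ a \emph{descent} on axis $l$ if $x_a^l>x_b^l$.
Let $\delta^l$ be the number of descents among the sides $a\to a+1$ of $C$.

\begin{theorem}\label{thm:tri}
Under Assumption~\ref{ass}, a triangulation of a cycle $C$ of length $q$ admits
diagonal matrices $D_T\succ0$ that cancel all its diagonals if and only if
$\delta^l\in\{1,q-1\}$ for every $l$. In particular, feasibility does not
depend on the triangulation.
\end{theorem}

\begin{proof}
Fix $l$, and let $\nu$ be the number of triangles with $\pi_T^l<0$. Condition
\eqref{eq:cancel} has a positive solution exactly when all $\pi_T^l$ have the
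same sign, that is, when $\nu\in\{0,q-2\}$. A triangle has one descent if
$\pi_T^l>0$ and two if $\pi_T^l<0$. A diagonal is a descent in exactly one of
its two directions. Counting descents over all triangles gives
$(q-2)+\nu=\delta^l+(q-3)$, so $\nu=\delta^l-1$.
\end{proof}

\begin{remark}
On each axis, the criterion says that $C$ is a \emph{stretched cycle} in the
language of rigidity on the line. It is known that the numbers of forward and
backward edges determine the signature of a cycle stress; see \cite{KM} and
\cite[Appendix~C]{Bernstein}. The identity $\nu=\delta^l-1$ is a counting form
of that fact. Here it replaces the edge flips used in \cite{HJ}.
\end{remark}

\subsection{Agent Leaving}

Let $n\ge3$, and let $L_u$ be the block row of the leaving agent $u$. If $L$
has a formation spectrum, choosing two other agents as leaders shows that
$L_{uu}\succ0$. The update of \cite{HJ} is
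\begin{equation}\label{eq:leave}
L^+=\mathcal E\bigl(L-L_u^\top L_{uu}^{-1}L_u\bigr).
\end{equation}

\begin{theorem}\label{thm:leave}
Let Assumption~\ref{ass} hold, let $n\ge3$, and let $L$ have a formation
spectrum. Then \eqref{eq:leave} is a Laplacian with a formation spectrum on
$V\setminus\{u\}$.
\end{theorem}

\begin{proof}
Block row and column $u$ of $L-L_u^\top L_{uu}^{-1}L_u$ are zero. So, for
$p=(p^+,p_u)$,
\[
J_L(p)=J_{L^+}(p^+)+\|L_{uu}^{-1/2}L_up\|^2 .
\]
A suitable $p_u$ makes the last term zero, whence
$J_{L^+}(p^+)=\min_{p_u}J_L(p^+,p_u)$. This minimum is nonnegative. It is zero
exactly when $p^+$ extends to an element of $\varPi$, that is, when
$p^+\in\varPi^+$. Apply Lemma~\ref{lem:energy}.
\end{proof}

\begin{remark}
Viewing a Schur complement as a partial minimum is standard
\cite[Appendix~A.5.5]{Boyd}. Lemma~\ref{lem:energy} removes the need for a
separate analysis of the rank and of the follower blocks.
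\end{remark}

\subsection{Edge Removal}

By Lemma~\ref{lem:conn}, any repair after the loss of an edge must restore
2-vertex-connectivity. The next theorem counts the edges needed for that.

\begin{theorem}\label{thm:remove}
Let $G$ be 2-vertex-connected with $|V|\ge4$, let $e=\{j,k\}\in E$, and put
$H=G-e$. Then $H$ is 2-vertex-connected exactly when $G$ has two cycles through
$e$ whose only common vertices are $j$ and $k$. When it is not, the least
number of new edges other than $e$ that make $H$ 2-vertex-connected is one if
$\max\{\deg_Hj,\deg_Hk\}\ge2$, and two if $\deg_Hj=\deg_Hk=1$.
\end{theorem}

\begin{proof}
We use one observation throughout.
\begin{quote}
$(*)$ A graph $H'\supseteq H$ on $V$ with two internally vertex-disjoint
$j$--$k$ paths is 2-vertex-connected.
\end{quote}
Indeed, if $z\in\{j,k\}$, then $H'-z$ contains the connected graph $G-z$. For
any other $z$, one of the two paths avoids $z$ and can replace $e$ in the
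connected graph $G-z$.

Two cycles as in the statement amount to two such paths in $H$. So $(*)$ and
Menger's theorem give the first assertion. Now suppose that $H$ is not
2-vertex-connected, so that at least one edge is needed.

Let $\deg_Hj\ge2$; the case of $k$ is symmetric. Since $G-j$ is connected, $H$
contains a $j$--$k$ path. A shortest one, $P$, contains only one $H$-neighbor
of $j$. Let $w$ be another. The paths $P$ and $(j,w,k)$ show, by $(*)$, that
adding $\{w,k\}$ suffices.

Finally, let $j$ and $k$ have unique $H$-neighbors $v$ and $w$, respectively.
Then $v\neq w$, since otherwise deleting $v$ from $G$ would cut $\{j,k\}$ off
from a fourth vertex. The paths $(j,v,k)$ and $(j,w,k)$ show that adding
$\{v,k\}$ and $\{j,w\}$ suffices. One edge cannot suffice, because $j$ and $k$
each need a new incident edge and only $e$ is incident with both.
\end{proof}

Let $\mu\in\{0,1,2\}$ be the number of new edges determined by
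Theorem~\ref{thm:remove}.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, let $n\ge4$, let $L$ have a formation spectrum,
and let $e=\{j,k\}\in E$. Every update that removes $e$ and yields a formation
spectrum has $|\Ea|\ge\mu$. If $\Delta$ is a sum of triangle terms with
positive definite design matrices and $\Delta_{jk}=-L_{jk}$, then $L+\Delta$
has a formation spectrum and its graph omits $e$.
\end{corollary}

\begin{proof}
The new graph is 2-vertex-connected by Lemma~\ref{lem:conn}. It is a spanning
subgraph of $H$ with the edges $\Ea$ added, and $e\notin\Ea$. This gives the
bound. For the second claim, $J_\Delta$ is nonnegative and vanishes on
$\varPi$, so Lemma~\ref{lem:energy} applies to $J_L+J_\Delta$.
\end{proof}

\begin{remark}
Corollary~\ref{cor} covers the three removal protocols of \cite{HJ}. They use a
triangulated cycle with cancelled diagonals when $\mu=0$, one triangle
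$(j,k,w)$ when $\mu=1$, and the triangles $(j,k,v)$ and $(j,k,w)$ when $\mu=2$.
Each adds exactly $\mu$ edges, provided its cancellation equations have
positive solutions. This proviso is also made in \cite{HJ}, and
Section~\ref{sec:counter} shows that it cannot be dropped.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Laplacian Construction for a Cycle Graph}

The six-agent cycle in \cite[Section~5.1]{HJ} has $R=I_2$ and coordinates
\[
x^1=(-3,3,2,1,0,-2),\qquad x^2=(3,2,0,-1,-2,-3).
\]
Both axes have five descents, so every triangulation is feasible by
Theorem~\ref{thm:tri}. Taking $D=I_2$ on the triangle $(1,2,3)$ gives
$\kappa=(-30,-6)$. By \eqref{eq:weight}, the weights $\kappa^l/x^l_{a,a+1}$
around the cycle are $(5,-30,-30,-30,-15,-30)$ on the first axis and
$(-6,-3,-6,-6,-6,1)$ on the second. These agree with the weights that \cite{HJ}
obtains by successive updates.

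\subsection{An Edge Removal That Needs an Extra Edge}\label{sec:counter}

Take $d=1$, $x=(0,2,1,3)$ and $L=L^{123}(1)+L^{134}(1)$. The energy vanishes
exactly when the points $(x_2,y_2)$ and $(x_4,y_4)$ lie on the line through
$(x_1,y_1)$ and $(x_3,y_3)$, so $L$ has a formation spectrum. Here $L_{13}=-8$,
and removing $\{1,3\}$ leaves a 4-cycle, so $\mu=0$.

Let $L'$ be a Laplacian supported on this cycle with $L'x=0$. Its rows say that
$L'_{a,a+1}x_{a,a+1}$ is a constant $\kappa$. Then $L'_{11}=\kappa/6$ and
$L'_{22}=-\kappa/2$, which are not both positive. Thus no update with
$\Ea=\emptyset$ removes $\{1,3\}$ and keeps the formation spectrum.

\section{Conclusion}\label{sec:end}

When the nominal positions are distinct along each axis, having a formation
spectrum means that one quadratic form is nonnegative and vanishes exactly on
the desired shapes. Each update of He and Jing either adds squares to this form
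or minimizes it over one agent, so its correctness can be checked without
reference to the leaders. The least cost of an edge update when the positivity
conditions fail is not determined here.

\begin{thebibliography}{99}

\bibitem{Bernstein}
D.~I. Bernstein, S.~Dewar, S.~J. Gortler, A.~Nixon, M.~Sitharam, and L.~Theran.
Maximum likelihood thresholds via graph rigidity. arXiv:2108.02185, 2021.

\bibitem{Boyd}
S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University
Press, 2004.

\bibitem{Connelly}
R.~Connelly. Rigidity and energy. \emph{Inventiones Mathematicae}, 66:11--33,
1982.

\bibitem{Diestel}
R.~Diestel. \emph{Graph Theory}. Springer, 5th edition, 2017.

\bibitem{HJ25}
T.~He and G.~Jing. Distributed non-uniform scaling control of multi-agent
formation via matrix-valued constraints. arXiv:2508.02289, 2025.

\bibitem{HJ26}
T.~He and G.~Jing. Distributed non-uniform scaling control of multi-agent
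formation with dynamic agent joining. arXiv:2605.29191, 2026.

\bibitem{HJ}
T.~He and G.~Jing. Laplacian spectral shaping for non-uniform scaling formation
control of open multi-agent systems. arXiv:2607.16709, 2026.

\bibitem{KM}
M.~Kapovich and J.~J. Millson. Hodge theory and the art of paper folding.
\emph{Publications of the Research Institute for Mathematical Sciences},
33(1):1--31, 1997.

\bibitem{Li}
H.~Li, H.~Chen, X.~Wang, Z.~Li, and L.~Shen. Distributed framework construction
for affine formation control. \emph{IEEE Transactions on Automatic Control},
71(1):243--258, 2026.

\bibitem{Ratmanski}
K.~Ratmanski. Universally rigid framework attachments. arXiv:1011.4094, 2010.

\bibitem{Yang}
Q.~Yang, M.~Cao, and B.~D.~O. Anderson. Growing super stable tensegrity
frameworks. \emph{IEEE Transactions on Cybernetics}, 49(7):2524--2535, 2019.

\bibitem{Zhao}
S.~Zhao. Affine formation maneuver control of multiagent systems. \emph{IEEE
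Transactions on Automatic Control}, 63(12):4140--4155, 2018.

\end{thebibliography}
\end{document}
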